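# Scan, Snap and Flip: Finite Context Undoes the Frequency Bias of a 1-layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention is believed to favor frequent tokens. For a 1-layer Transformer with normalized attention output, Tian et al. derived this *frequency bias* for infinitely long contexts: among the tokens that identify the label, the most frequent one pulls ahead without bound. We ask whether this ranking lasts when the sequence has finite length $T$, and prove that it does not. For single-query data with one common token, or with several common tokens and symmetric classes, we determine the long-time behavior of the joint gradient flow for every $T\ge3$ and all learning rates. If every decoder output is a possible label, the logit gaps between the identifying tokens of a class converge, and their final order is exactly the **reverse** of the frequency order. As $T$ grows, the learned weights become inversely proportional to frequency. If the decoder also has outputs that are never labels, the gaps close at rate $1/\ln\ln t$, and for large $T$ the final order is again reversed. The limits of long context and long training do not commute.

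## 1 Introduction

A Transformer [1] learns which tokens of its context to combine, and this choice is an important part of its inductive bias. Tian, Wang, Chen and Du [2] analyzed it for a 1-layer model. They distinguish *distinct* tokens, which occur with only one next token, from *common* tokens, which occur with several. In their *scan and snap* dynamics, common tokens are suppressed and distinct tokens are ranked by frequency. The ranking then appears frozen, while its gaps keep growing slowly.

That analysis sends the sequence length to infinity first, so every context contains every token of its class. A finite context may lack the frequent tokens, and the model must then predict from a rare one. Such contexts are unusual, but cross-entropy training eventually concentrates on its hardest examples. This raises a question:

> *At a finite context length, which distinct tokens does attention favor in the end?*

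In this paper we answer it for the population gradient flow of both layers, started at zero, with no separation of time scales. We find two behaviors. **Bounded Gaps**: common tokens are still suppressed, but no distinct token pulls away from another. **Inverse Frequency Bias**: for all large $T$, the logits of distinct tokens start in frequency order and end in the opposite order. For two distinct tokens of one class, with probabilities $p_l$ and $p_{l'}$,
$$\lim_{T\to\infty}\ \lim_{t\to\infty}\ \lambda(t)\,\big(z_l(t)-z_{l'}(t)\big)=\ln\frac{p_{l'}}{p_l}.$$
Here $\lambda=1$ if every output is a possible label, and $\lambda=\ln\ln t$ otherwise. We also determine the inner limit for each $T$.

**Closest works on attention dynamics.** Varre et al. [3] prove order preservation and a one-hot limit for a jointly trained value–softmax model, which has neither random contexts nor output normalization. Vashisht and Ramaswamy [4] study joint training at finite length on the data model of [2]. Their distinct tokens are equally likely, so no ranking arises. JoMA [5] and Chen et al. [6] describe attention that sharpens and later spreads out, through a nonlinear MLP and through moving embeddings, respectively. Our model has neither ingredient. The cause here is finite context, and we obtain the limit of the whole trajectory.

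## 2 Related Works

**Implicit Bias of Attention.** Gradient methods on attention select tokens through max-margin problems [7, 8]. The limit in this paper also depends on the probabilities of the training contexts, which a max-margin problem ignores. For linear classifiers, Soudry et al. [9] showed that margins grow as $\ln t$ and that the hardest examples carry gradients of order $1/t$. We use the same scaling for the decoder.

**Long-context Limits.** Boursier and Boyer [10] show that training on long prompts tracks training on infinite prompts over bounded time intervals. In our setting, the two can end with opposite rankings.

**Token Weighting.** Inverse document frequency [11] and the smooth inverse frequency weight $a/(a+p)$ [12] are standard prescribed weightings. Here, weights of the second form emerge from training, up to a constant factor, with $a$ set by the context length.

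## 3 Problem Setting

**Data Generation.** The next token, or label, is $n\in[K]$ with probability $\pi_n>0$, where $K\ge2$. All classes share one query token. The $N:=T-1\ge2$ contextual tokens are drawn independently from $\mathbb P(\cdot|n)$, and $\nu$ is their count vector.

The set $\mathcal V$ of $d$ contextual tokens consists of common tokens $c\in\mathcal C$ and distinct tokens $l\in\mathcal D=\bigsqcup_n\mathcal D_n$. A token $l\in\mathcal D_n$ occurs only in class $n$, with probability $p_l>0$. Put $\rho_n:=\sum_c\mathbb P(c|n)$.

**Architecture and Objective.** We use the reparameterized model of [2], with attention logits $z\in\mathbb R^d$ and decoder $Y\in\mathbb R^{d\times M}$, where $M\ge K$:
$$f=\frac{\nu\circ e^{z}}{\|\nu\circ e^{z}\|_2},\qquad \alpha=\mathrm{softmax}(Y^\top f),\qquad L=-\mathbb E\ln\alpha_n .$$
Thus $e^{z_i}$ is the weight given to one occurrence of token $i$. Outputs $j>K$ are never labels, and we call them **idle**. The theorems of [2] have $M\gg K$. We treat both $M=K$ and $M>K$. Training is
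$$\dot Y=-\eta_Y\nabla_YL,\qquad \dot z=-\eta_Z\nabla_zL,\qquad Y(0)=0,\quad z(0)=0,$$
with arbitrary $\eta_Y,\eta_Z>0$. The flow at $T=\infty$ replaces $\nu$ by $\mathbb P(\cdot|n)$.

The following assumption holds throughout.

**Assumption 1.** The sets $\mathcal C$ and $\mathcal D_n$ are nonempty, $\mathbb P(c|n)>0$ for all $c$ and $n$, and one of the following holds.

- **Case I.** There is one common token. All probabilities are otherwise arbitrary.
- **Case II.** The prior is uniform, $\mathbb P(c|n)$ does not depend on $n$, and the lists $(p_l)_{l\in\mathcal D_n}$ agree up to order.

These correspond to the data settings of Section 6 and Corollary 2 of [2].

A **comparison** is a triple $(n,\nu,j)$ with $\mathbb P(\nu|n)>0$ and a *rival* output $j\ne n$. Its weight, token margins, margin and attention gradient are
$$\omega=\pi_n\mathbb P(\nu|n)\alpha_j,\quad m_i=Y_{in}-Y_{ij},\quad v=\sum_if_im_i,\quad g_i=f_i(m_i-f_iv).$$

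**Lemma 1 (Dynamics at finite length).** The flow exists for all $t\ge0$. With sums taken over comparisons,
$$\dot Y=\eta_Y\sum\omega\,f(e_n-e_j)^\top,\qquad \dot z=\eta_Z\sum\omega\,g.\tag{1}$$
Also $\alpha_j=\alpha_ne^{-v}$, and $g$, $z$ and each row of $Y$ sum to zero.

The proof is in Appendix A.

## 4 Dynamics of $Y$

Call a context **$l$-solo** if it contains $l\in\mathcal D_n$ and no other distinct token. In class $n$ this event has probability $P_l:=(p_l+\rho_n)^N-\rho_n^N$. These contexts end up controlling training.

**Theorem 1 (Decoder margins).** For $l\in\mathcal D_n$ and $j\ne n$, as $t\to\infty$,
$$Y_{ln}-Y_{lj}=\begin{cases}\ln(M\eta_Y\pi_nP_l\,t)+o(1),& j\le K,\\ \ln(M\eta_Y\pi_np_l^N\,t)+o(1),& j>K.\end{cases}$$

Every distinct token therefore has margin $\ln t+O(1)$, whatever its frequency. The $\ell_2$ normalization explains why solo contexts matter. A context that splits its attention between two distinct tokens has $\sum_lf_l>1$, so its margin exceeds $\ln t$ by a constant factor and its gradient is negligible.

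## 5 The Dynamics of Self-attention

Let $\mathbb E_l$ denote expectation conditioned on the context being $l$-solo. Define
$$A_{lc}:=\mathbb E_l\big[(\nu_c/\nu_l)^2\big],\qquad B_{lc}:=\mathbb E_l[\nu_c/\nu_l],$$
$$\kappa:=\frac{\eta_Z(K-1)}{\eta_YM},\qquad \beta_n:=\frac1{K-1}\sum_{j\in[K]\setminus\{n\}}\ln\frac{\pi_n\rho_n^N}{\pi_j\rho_j^N}.$$
In Case II, $\beta_n=0$.

**Theorem 2 (Fates of tokens at finite length).** Let $u_{lc}(t):=e^{z_c(t)-z_l(t)}\ln t$.

**(a)** If $M=K$, then $u(t)$ converges. Its limit is the unique positive rank-one matrix $\bar u$ for which the matrix
$$\kappa\big(A_{lc}\bar u_{lc}^2-\beta_nB_{lc}\bar u_{lc}\big),\qquad n\in[K],\ l\in\mathcal D_n,\ c\in\mathcal C,\tag{2}$$
has every row average and every column average equal to $1/d$.

**(b)** If $M>K$, then $u_{lc}(t)\sim(T-2)\ln\ln t$ for all $l,c$. For $l,l'\in\mathcal D_n$,
$$(z_l-z_{l'})\ln\ln t\ \longrightarrow\ \ln\frac{p_l\sum_cA_{lc}}{p_{l'}\sum_cA_{l'c}}.\tag{3}$$

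Theorems 1 and 2 are proved in Appendices B and C. In Case II, condition (2) is the matrix scaling problem of Sinkhorn [13] for $A$.

**Comparison with scanning.** In [2], the relative gain $(p_l/p_{l'})^2e^{2(z_l-z_{l'})}-1$ of the most frequent token grows without bound. At finite length it converges. With idle outputs it returns exactly to its initial value.

## 6 The Flip: When Rare Tokens Come Out Ahead

Let $\lambda=1$ if $M=K$ and $\lambda=\ln\ln t$ if $M>K$. For $l,l'\in\mathcal D_n$, Theorem 2 gives the limit
$$G_{ll'}(T):=\lim_{t\to\infty}\lambda\,(z_l-z_{l'}).$$

**Theorem 3 (Inverse frequency bias).** Let $l,l'\in\mathcal D_n$ with $p_l>p_{l'}$.

**(a)** For every $M\ge K$, $G_{ll'}(T)\to\ln(p_{l'}/p_l)$ as $T\to\infty$.

**(b)** If $M=K$, then $G_{ll'}(T)<0$ for every $T\ge3$.

**(c)** If $M=K$, Case I holds and $p_l\le N\rho_n$, then $e^{G_{ll'}(T)}$ is within a factor $81$ of
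$$\frac{p_{l'}+\rho_n/N}{p_l+\rho_n/N}.$$

Part (c) is smooth inverse frequency weighting with $a=\rho_n/N$, uniformly in the data, length and learning rates. If $M>K$ or $\beta_n=0$, equations (2) and (3) show that $G_{ll'}$ does not depend on the learning rates at all.

**Why the order flips.** Each distinct token must raise its margin at the same speed, so its solo contexts eventually carry the same total weight. A rare token has fewer copies in those contexts. The common tokens dilute it more, and so its logit is pushed up harder.

The next result shows that the order really changes during training, and that finite length is the cause.

**Theorem 4 (Early training and infinite length).** Let $l,l'\in\mathcal D_n$ with $p_l>p_{l'}$.

**(a)** For all sufficiently large $T$, including $T=\infty$, we have $z_l(t)>z_{l'}(t)$ for all small $t>0$.

**(b)** Let $T=\infty$, $M=K$ and Case II hold, and let $l'$ be a rarest token of $\mathcal D_n$. Then $z_l(t)>z_{l'}(t)$ for all $t>0$, and $\liminf_{t\to\infty}(z_l-z_{l'})>0$.

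Both theorems are proved in Appendix D. For large finite $T$, **every pair of distinct tokens of a class with unequal frequencies changes order**. In the setting of Theorem 4(b), the rarest token stays last forever at $T=\infty$ but finishes first at every finite $T\ge3$.

## 7 Discussion and Limitations

**Time scale.** We prove no bound on the time of the flip. The formula in Theorem 1 cannot be accurate before $t$ is of order $1/(M\eta_Y\pi_nP_l)$, which is exponentially large in $T$ when a class has several distinct tokens. Our results are thus compatible with the experiments in [2]. We report no experiments of our own.

**Idle outputs.** With idle outputs, reversal does require $T$ to be large enough. For $T=3$ in Case I, $A_{lc}=2\rho_n/(p_l+2\rho_n)$, so by (3) the vanishing gaps are in frequency order.

**Scope.** We study population gradient flow with one query token, and the proof relies on $\ell_2$ normalization. Arbitrary patterns of common tokens are not covered.

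## 8 Conclusion and Future Work

At finite context length, the frequency bias of this model is transient: training either erases it or reverses it. Natural next steps are to estimate the time of the flip and to find what replaces (2) when common tokens are shared by only some classes.

## References

1. A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
2. Y. Tian, Y. Wang, B. Chen, S. Du. Scan and Snap: Understanding training dynamics and token composition in 1-layer Transformer. NeurIPS, 2023.
3. A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
4. R. Vashisht, H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776.
5. Y. Tian, Y. Wang, Z. Zhang, B. Chen, S. Du. JoMA: Demystifying multilayer Transformers via joint dynamics of MLP and attention. ICLR, 2024.
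6. Z.-A. Chen, P. Lin, Z.-Q. J. Xu, T. Luo. Focus and dilution: The multi-stage learning process of attention. arXiv:2605.01199.
7. D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596.
8. D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.
9. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
10. E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784.
11. K. Spärck Jones. A statistical interpretation of term specificity and its application in retrieval. J. Documentation, 1972.
12. S. Arora, Y. Liang, T. Ma. A simple but tough-to-beat baseline for sentence embeddings. ICLR, 2017.
13. R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. Amer. Math. Monthly, 1967.
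14. G. Craciun, F. Nazarov, C. Pantea. Persistence and permanence of mass-action and power-law dynamical systems. SIAM J. Appl. Math., 2013.

## A Proof of Section 3

The loss on $(n,\nu)$ is $\ln(1+\sum_{j\ne n}e^{-v})$. Since $\partial f_i/\partial z_k=f_i(\mathbf 1_{i=k}-f_k^2)$, we have $\nabla_zv=g$. This gives (1), and $\|f\|_2=1$ gives $\sum_ig_i=0$. The other zero sums follow from (1). The bound
$$\int_0^t\big(\|\dot Y\|^2/\eta_Y+\|\dot z\|^2/\eta_Z\big)\le L(0)=\ln M$$
excludes blow-up. ∎

By uniqueness, the solution is invariant under every relabeling that preserves the data. Hence the idle columns of $Y$ coincide, and in Case II we have $Y_{c1}=\dots=Y_{cK}$.

## B Global Estimates

Put $s=\ln t$ and $\sigma=\ln s$. A prime on a function denotes $d/d\sigma=ts\,d/dt$. All statements are for sufficiently large $t$. The constants $C,\varepsilon>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the data, $T$, $M$ and the learning rates, but not on $t$.

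### B.1 Margins from below

A token occurring in a comparison is **neutral** if it is common and the rival is a label. Otherwise it is **useful**.

**Lemma 2.** Useful tokens have $m_i\ge s-C$. Neutral tokens have $|m_i|\le C$, and $m_i=0$ in Case II.

*Proof.* By (1), all margins of a distinct token $l$ are nondecreasing, hence nonnegative. On the context $Ne_l$ we therefore have $\alpha_n\ge1/M$. This context alone gives $\dot m_l\gtrsim e^{-m_l}$, so $m_l\ge\ln(1+\varepsilon t)$.

The loss on $(n,Ne_c)$ is at least $Y_{cj}-Y_{cn}$, and $L\le\ln M$. So the entries $Y_{c1},\dots,Y_{cK}$ differ by $O(1)$. In Case II they are equal.

For idle $j$, put $x=-Y_{cj}\ge0$. The zero row sum gives $m_c=Mx/K+O(1)$. The context $Ne_c$ gives $\dot x\gtrsim e^{-Mx/K}$, so $Mx/K\ge\ln(1+\varepsilon t)$. ∎

### B.2 Four kinds of comparisons

The **top** token of a context is the one with the largest logit, with ties broken by index. It has $f\ge1/N$, and every other token has $f\le N/\sqrt{N^2+1}$. Fix $\delta>0$ with $(1+\delta)N/\sqrt{N^2+1}<1$.

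Assign each comparison to the first kind that applies:

- **silent:** the rival is a label and the context has no distinct token;
- **crowded:** $v<(1+\delta)s$ and some neutral token has $f_c>s^{-1/2}$;
- **clean:** $v<(1+\delta)s$ and every non-top token has $f_i\le s^{-1/2}$;
- **remote:** all others.

Silent comparisons have $g=0$, because $f=e_c$ in Case I and all their margins vanish in Case II.

**Lemma 3.**

**(a)** A remote comparison has $v\ge s+\varepsilon\sqrt s$ and $t\omega(1+\|g\|)\lesssim s^{-2}$.

**(b)** In a crowded or clean comparison, each useful non-top token has $g_i\gtrsim sf_i$.

**(c)** In a crowded comparison, each common token has $-g_c\asymp f_c^2v_{\mathcal D}$, where $v_{\mathcal D}:=\sum_lf_lm_l$. Hence $\sum_c|g_c|\gtrsim v_{\mathcal D}/s\gtrsim f_l$ for every distinct $l$.

**(d)** In a clean comparison, the top token $k$ is useful, $f_k=1-O(1/s)$, $v\asymp s$ and $\omega\lesssim e^{-m_k}\lesssim1/t$. For each other useful token $i$, $t\omega\lesssim e^{-f_im_i}$, and so $t\omega f_i\lesssim1/s$.

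*Proof.* (a) The margin bound is clear if $v\ge(1+\delta)s$. Otherwise all neutral tokens have $f\le s^{-1/2}$, and some non-top token has $f>s^{-1/2}$. That token and the top token are both useful, so
$$\Big(\sum_{\text{useful}}f_i\Big)^2\ge1-\frac ds+\frac2{N\sqrt s}.$$
Lemma 2 now gives the margin bound. Finally, $\omega\le e^{-v}$ and $\|g\|\lesssim v$.

(b) This follows from Lemma 2 and the choice of $\delta$.

(c) In Case II, $g_c=-f_c^2v_{\mathcal D}$. In Case I, $g_c=f_c(1-f_c^2)m_c-f_c^2v_{\mathcal D}$. The first term is negligible, since $v_{\mathcal D}\gtrsim s(1-f_c^2)$ and $sf_c>\sqrt s$.

(d) The top token is useful because the comparison is not crowded. We have $1-f_k\le d/s$, and $v<(1+\delta)s$ forces $m_k=O(s)$. Thus $v=m_k+\sum_{i\ne k}f_im_i+O(1)$. Apply $\omega\le e^{-v}$ and Lemma 2. ∎

### B.3 The flow as transfers between logits

Set $u_*=1$ if $M=K$, and $u_*=(N-1)(\sigma-\ln\sigma)$ if $M>K$. Put $h=\ln(s/u_*)$, so that $h\sim\sigma$ and $h'\to1$. Center the logits by
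$$\zeta:=z-\frac hd\sum_{l,c}(e_l-e_c),\qquad \Delta_{lc}:=\zeta_l-\zeta_c=z_l-z_c-h .$$
Then $\sum_i\zeta_i=0$ and $u_{lc}=u_*e^{-\Delta_{lc}}$. The goal of this appendix is $\|\zeta\|=O(1/\lambda)$.

A *transfer* of amount $a\ge0$ from $i$ to $k$ is the vector $a(e_k-e_i)$. It is *downhill* if $\zeta_i\ge\zeta_k$.

Summing over clean comparisons with top token $l$, define
$$F^{\rm lab}_{lc}:=-\eta_Zts\sum_{j\le K}\omega g_c,\qquad F^{\rm idle}_{lc}:=\eta_Zts\sum_{j>K}\omega g_c,\qquad F_{lc}:=F^{\rm lab}_{lc}-F^{\rm idle}_{lc}.$$
Also put $\Gamma:=\eta_Zts\sum_{\text{crowded}}\omega\sum_c|g_c|$.

**Lemma 4.** We have
$$\zeta'=\sum_{l,c}\Big(F_{lc}-\frac{h'}d\Big)(e_l-e_c)+\mathbf b+\mathbf r,\tag{4}$$
where $\mathbf b$ is a sum of downhill transfers and
$$\|\mathbf r\|\lesssim s^{-1/2}(1+\Gamma),\qquad\langle\zeta,\mathbf b+\mathbf r\rangle\le-\Gamma+C\|\zeta\|.\tag{5}$$
Moreover,
$$\operatorname{sgn}(\Delta_{lc})\,F_{lc}\le C\lambda^2e^{-|\Delta_{lc}|}.\tag{6}$$

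*Proof.* Remote comparisons contribute $O(1/s)$, which we put in $\mathbf r$.

For a clean comparison with top token $k$, write $g=\sum_{i\ne k}g_i(e_i-e_k)$. The terms with $k$ distinct and $i$ common make up $F$. In every other term $i$ is useful, so $g_i\ge0$, and $\zeta_k\ge\zeta_i$. These terms go in $\mathbf b$.

For a crowded comparison, write $g$ as a sum of transfers from its negative coordinates to its positive ones. By Lemma 3(b,c), the receivers are distinct tokens, and each sender is a common token or the top token. Transfers from a distinct top token are downhill. For a transfer from $c$ to $l$,
$$\Delta_{lc}\le\ln(N/f_c)-h.$$
If $f_c\ge s^{-3/4}$, the right side is at most $-2$, and the transfer goes in $\mathbf b$. The remaining transfers go in $\mathbf r$. By Lemma 3(c), their total amount is $O(s^{-1/2})\sum_c|g_c|$, and their inner product with $\zeta$ is at most $O(\sigma s^{-1/2})\sum_c|g_c|$. This proves (4) and (5).

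For (6), drop the subscripts $lc$. In a clean comparison with top token $l$ that contains $c$,
$$sf_c=f_l\frac{\nu_c}{\nu_l}u\asymp u,\qquad u=O(\sqrt s).$$
With a label rival, its contribution to $F^{\rm lab}$ therefore lies in
$$t\omega\cdot\big[\varepsilon u^2-Cu,\ C(u^2+u)\big].\tag{7}$$
With an idle rival, $0\le g_c\le f_cm_c$ and $f_cm_c\ge u/(N-1)-o(1)$. For $M>K$, define
$$\Psi:=su\,e^{-u/(N-1)}=\sigma u\exp\big((\sigma-\ln\sigma)(1-e^{-\Delta})\big).\tag{8}$$
Since $xe^{-x}$ decreases for $x\ge1$, Lemma 3(d) gives
$$F^{\rm idle}\lesssim\Psi\lesssim\sigma^2e^{-\sigma|\Delta|/2}\qquad\text{if }\Delta\le0.\tag{9}$$
For $\Delta\ge0$, (6) follows from (7) and $F^{\rm idle}\ge0$. For $\Delta<0$, use (9), and note that $F^{\rm lab}<0$ forces $u$, $|\Delta|$ and $|F^{\rm lab}|$ to be $O(1)$. ∎

### B.4 Margins from above

**Lemma 5.** We have $\|\zeta\|\lesssim\sigma^2$ and $\int^\sigma\Gamma\,d\sigma\lesssim\sigma^3$. Useful common tokens have $m_c=s+O(1)$. There is a constant $C_0$ such that all margins of all distinct tokens are at most $s+C_0$, except at times whose $ds$-measure up to $s$ is $O(\sigma^3)$.

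We call the non-exceptional times **typical**.

*Proof.* Lemma 4 gives
$$\tfrac12(\|\zeta\|^2)'\le C\sigma^2+C\|\zeta\|-\Gamma.$$
Comparing $\|\zeta\|^2$ with a large multiple of $\sigma^4$ gives the first bound. Integrating gives the second.

Fix $l\in\mathcal D_n$. For $j\ne n$, put $\mu_j=Y_{ln}-Y_{lj}-s$ and $q_j=-dY_{lj}/ds$. Thus $q_j=\eta_Y\sum t\omega f_l$, summed over comparisons with rival $j$. Let $Q=I+\mathbf 1\mathbf 1^\top$ on $\mathbb R^{M-1}$. The zero row sum and Lemma 3 give
$$\frac{d\mu}{ds}=Q\Big(q-\frac{\mathbf 1}M\Big),\qquad 0\le q_j\le Ce^{-\mu_j}+C\frac{1+\Gamma}s.\tag{10}$$
Write $|\mu|_Q^2=\mu^\top Q^{-1}\mu$. Since $\mu_j\ge-C$,
$$\frac12\frac{d|\mu|_Q^2}{ds}=\sum_j\mu_j\Big(q_j-\frac1M\Big)\le C-\varepsilon|\mu|_Q+C|\mu|_Q\frac{1+\Gamma}s.$$
For a large constant $R_0$, the function $\phi=(|\mu|_Q-R_0)_+$ therefore satisfies
$$\frac{d\phi}{ds}\le\Big(-\varepsilon+C\frac{1+\Gamma}s\Big)\mathbf 1_{\phi>0}\quad\text{a.e.}\tag{11}$$
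Integrating with $ds/s=d\sigma$ bounds the measure of $\{\phi>0\}$ by $O(\sigma^3)$.

Finally, comparisons with an idle rival are clean or remote. For $x$ as in Lemma 2, Lemma 3 gives $dx/ds\lesssim e^{s-Mx/K}+1/s$. So $Mx/K-s$ is bounded above. ∎

### B.5 The centered logits stay bounded

Let $X_{lc}\ge0$ be the amount that $\mathbf b$ transfers from $c$ to $l$. It vanishes if $\Delta_{lc}>0$.

**Lemma 6.** There is a constant $R$ such that, at large typical times, $|\Delta_{lc}|\ge R/\lambda$ implies
$$\operatorname{sgn}(\Delta_{lc})\Big(F_{lc}+X_{lc}-\frac{h'}d\Big)\le-\frac1{2d}.$$

*Proof.* Consider the context $(N-1)e_l+e_c$. All its margins are bounded below, so its comparisons have $\omega\gtrsim e^{-v}$. The implicit constants below do not depend on $R$.

**Suppose $\Delta\le-R/\lambda$.** For large $R$ and $t$, $u$ is large, so every contribution (7) is nonnegative. Take a label rival. Then $v\le f_ls+O(1)$, so the comparison is clean or crowded.

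If it is clean, its top token is $l$, and it contributes $\gtrsim u^2$ to $F^{\rm lab}$. If it is crowded, Lemma 3(c) shows that it contributes $\gtrsim sf_lt^{1-f_l}$ to $X$. This is $\gtrsim s$: the claim is clear for $f_l\ge1/2$, and otherwise follows from $f_l\ge e^{-O(\sigma^2)}$, which holds by Lemma 5.

Hence $F^{\rm lab}+X\gtrsim\min(u^2,s)$. If $M=K$, then $u\ge e^R$ and $F^{\rm idle}=0$. If $M>K$, then $u\gtrsim\sigma$, while $F^{\rm idle}\lesssim\sigma^2e^{-R/2}$ by (9). In both cases $F+X\ge2$ for large $R$ and $t$.

**Suppose $\Delta\ge R/\lambda$.** If $M=K$, then $F\le Ce^{-R}$ by (6), which suffices. If $M>K$, take an idle rival. Now $sf_c\le u/(N-1)\le\sigma$, and Lemma 5 gives $v\le s+u/(N-1)+O(1)$. The comparison is therefore clean with top token $l$, and $g_c\gtrsim u$. By (8),
$$F^{\rm idle}\gtrsim\Psi\ge\sigma u\,e^{R/2}.$$
Since $F^{\rm lab}\le C\sigma u$ by (7), we get $F\le0$ for large $R$. ∎

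We combine these pairwise bounds through a polyhedral barrier, in the spirit of those used for reaction networks [14].

**Lemma 7.** $\|\zeta\|=O(1/\lambda)$.

*Proof.* Write $\zeta(S)=\sum_{i\in S}\zeta_i$ and $\gamma_k=k(d-k)$, and define
$$V:=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\zeta(S)}{\gamma_{|S|}}.$$
Since $\zeta$ sums to zero, $V\asymp\|\zeta\|$. Let $S$ be a maximizer of size $k$, and take $i\in S$ and $i'\notin S$. The bounds $\zeta(S\setminus\{i\})\le V\gamma_{k-1}$ and $\zeta(S\cup\{i'\})\le V\gamma_{k+1}$ also hold for the empty and full sets. They give
$$\zeta_i-\zeta_{i'}\ge(2\gamma_k-\gamma_{k-1}-\gamma_{k+1})V=2V.$$

Suppose $V\ge R/\lambda$. No downhill transfer increases $\zeta(S)$. At least one pair $(l,c)$ is separated by $S$. Every such pair has $|\Delta_{lc}|\ge2V$ and $\mathbf 1_S(l)-\mathbf 1_S(c)=\operatorname{sgn}\Delta_{lc}$.

Sum (4) over $S$, using Lemma 6 at typical times and (6) at other times. Almost everywhere on $\{V\ge R/\lambda\}$,
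$$V'\le-\varepsilon+\mathcal E,\qquad \mathcal E:=Cs^{-1/2}(1+\Gamma)+C\lambda^2\,\mathbf 1_{\text{not typical}}.$$
Applying Lemma 5 on each interval $[\sigma,\sigma+1]$ shows that $I(\sigma):=\int_\sigma^\infty\mathcal E=O(\sigma^5e^{-\sigma/2})$.

Put $W=V+I-2R/\lambda$. For large $\sigma$, $W>0$ implies $V\ge R/\lambda$, and hence $W'\le-\varepsilon/2$. So $W\le0$ from some time on. ∎

## C Proof of Sections 4 and 5

We use the following standard fact.

**Lemma 8.** Let $U$ be a coercive $C^1$ function on a Euclidean space with exactly one critical point $x_*$, and let $Q$ be positive definite. Every bounded solution of $dx/d\tau=-Q\nabla U(x)+o(1)$ converges to $x_*$ as $\tau\to\infty$.

*Proof.* The point $x_*$ is the unique minimizer. Fix $a>0$. On the part of the trajectory where $U\ge U(x_*)+a$, the gradient is bounded away from zero. At late times $U$ therefore decreases there at a uniform rate, so eventually $U\le U(x_*)+a$. ∎

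### C.1 Proof of Theorem 1

By Lemma 7, $u_{lc}\asymp\lambda$, and the logit gaps within $\mathcal D$ and within $\mathcal C$ are bounded. So eventually no comparison is crowded. Then $\Gamma=0$, and (11) shows that $\mu$ is bounded.

Contexts with two different distinct tokens give remote comparisons. Contexts with no distinct token give comparisons that are remote or have $g=0$. Comparisons on $l$-solo contexts are clean, with $f_l=1-O(\lambda^2/s^2)$ and $\alpha_n\to1$. In particular, $\mathbf b=0$ and $\mathbf r=o(1)$. For $l$-solo contexts,
$$t\omega=(1+o(1))\,\pi_n\mathbb P(\nu|n)\,e^{-\mu_j}\times\begin{cases}1,&j\le K,\\ \exp\big(-\sum_c\frac{\nu_c}{\nu_l}u_{lc}\big),&j>K.\end{cases}\tag{12}$$

It follows that $q_j=k_je^{-\mu_j}+o(1)$, where $k_j=\eta_Y\pi_nP_l$ for $j\le K$ and $k_j=\eta_Y\pi_np_l^N$ for $j>K$. Apply Lemma 8 to (10) with
$$U(\mu)=\sum_j\big(k_je^{-\mu_j}+\mu_j/M\big).$$
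This gives $e^{\mu_j}\to Mk_j$. ∎

### C.2 Proof of Theorem 2

For a label rival, (12) now says that $t\omega\to\mathbb P(\nu\mid l\text{-solo})/(\eta_YM)$. Let $\bar m_c$ be the average of $m_c$ over the label rivals of the class of $l$. Since $-sg_c=(sf_c)^2v/s-(sf_c)m_c$,
$$F^{\rm lab}_{lc}=\kappa\big(A_{lc}u_{lc}^2-\bar m_cB_{lc}u_{lc}\big)+o(\lambda^2).\tag{13}$$

**(a)** We first show $\bar m_c\to\beta_n$. In Case II both are zero. In Case I the row $Y_c$ is bounded, and non-silent comparisons have $\omega=O(1/t)$, so
$$\dot Y_c=\eta_Y\sum_n\pi_n\rho_n^N\big(e_n-\mathrm{softmax}(Y_c)\big)+o(1).$$
The main term is gradient descent on a cross-entropy that is strictly convex and coercive on zero-sum vectors. By Lemma 8, the limit of $\mathrm{softmax}(Y_c)$ is proportional to $(\pi_n\rho_n^N)_n$. This proves the claim.

Equations (4) and (13) now give $\zeta'=-\nabla U(\zeta)+o(1)$, where
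$$U(\zeta)=\sum_{l,c}\Big[\kappa\Big(\tfrac12A_{lc}u_{lc}^2-\beta_nB_{lc}u_{lc}\Big)-\frac1d\ln u_{lc}\Big],\qquad u_{lc}=e^{\zeta_c-\zeta_l},$$
and $n$ is the class of $l$. Since $A_{lc}>0$, each summand is coercive in $\zeta_c-\zeta_l$. So $U$ is coercive on zero-sum vectors. These vectors correspond bijectively to positive rank-one matrices $u$, and $\nabla U=0$ is condition (2).

The critical point is unique. In Case II, $U$ is strictly convex. In Case I, condition (2) gives one quadratic equation for each $l$, with exactly one positive root. Lemmas 7 and 8 finish the proof.

**(b)** Lemma 7 gives $u_{lc}\sim(N-1)\sigma$ and shows that $w:=\sigma\zeta$ is bounded. Hence
$$\frac{u_{lc}}{N-1}=\sigma-\ln\sigma+w_c-w_l+o(1).$$
In (12), a context with at least two common positions has exponential factor $O(s^{-3/2})$, so it contributes $o(1)$ to $F^{\rm idle}_{lc}$. Only $(N-1)e_l+e_c$ remains. It has probability $Np_l^{N-1}\mathbb P(c|n)$ and $g_c\sim\sigma$. Together with (13), this gives
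$$F_{lc}=\sigma^2\big(a_{lc}-b_{lc}e^{w_l-w_c}+o(1)\big),$$
where
$$a_{lc}=\kappa(N-1)^2A_{lc},\qquad b_{lc}=\frac{\eta_Z(M-K)}{\eta_YM}\cdot\frac{N\,\mathbb P(c|n)}{p_l}.$$

Since $w'=\zeta+\sigma\zeta'$, in the time $\tau=\sigma^4/4$ we have $dw/d\tau=-\nabla U(w)+o(1)$, with
$$U(w)=\sum_{l,c}\big[b_{lc}e^{w_l-w_c}-a_{lc}(w_l-w_c)\big].$$
This function is strictly convex and coercive on zero-sum vectors, so $w$ converges by Lemma 8. At the limit, $e^{w_l}\sum_cb_{lc}e^{-w_c}=\sum_ca_{lc}$. Within one class, $e^{w_l}$ is therefore proportional to $p_l\sum_cA_{lc}$, which is (3). ∎

## D Proof of Section 6

### D.1 Proof of Theorem 3

Put $x=p_l/\rho_n$. Under $\mathbb E_l$, the count $J=\nu_l$ has law proportional to $\binom NJx^J$ on $\{1,\dots,N\}$. Given $J$, the count $\nu_c$ is binomial with $N-J$ trials and success probability $\mathbb P(c|n)/\rho_n$.

The derivative of the mean of a function of $J$ with respect to $\ln x$ is its covariance with $J$. So, within a class, $A_{lc}$ and $B_{lc}$ are strictly decreasing in $p_l$. Hoeffding's inequality and the bound $\nu_c/\nu_l\le N$ give
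$$A_{lc}\to\big(\mathbb P(c|n)/p_l\big)^2,\qquad B_{lc}\to\mathbb P(c|n)/p_l\qquad(T\to\infty).\tag{14}$$
For $M>K$, part (a) follows from (3) and (14). Now let $M=K$.

**Case II.** Write $\bar u_{lc}=e^{\bar\zeta_c-\bar\zeta_l}$. The row conditions in (2) give
$$e^{2G_{ll'}}=\frac{\sum_cA_{lc}e^{2\bar\zeta_c}}{\sum_cA_{l'c}e^{2\bar\zeta_c}}.$$
This lies between the smallest and largest of the ratios $A_{lc}/A_{l'c}$, which proves (a) and (b).

**Case I.** Drop the subscript $c$. Then $e^{G_{ll'}}=\bar u_{l'}/\bar u_l$, where
$$A_l\bar u_l^2-\beta_nB_l\bar u_l=\frac1{\kappa d}.\tag{15}$$
If $\beta_n\le0$, the positive root increases strictly with $p_l$. If $\beta_n>0$, divide (15) by $A_l$. The ratio $A_l/B_l$ is the mean of $r=(N-J)/J$ under the law proportional to $r\binom NJx^J$, so it is nonincreasing in $x$. The root again increases strictly. This proves (b).

Let $y$ be the positive root of $y^2-\beta_ny=1/(\kappa d)$, which is the same for all tokens of the class. Using $A_l\ge B_l^2$ and substituting both endpoints into (15), we get
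$$yB_l/A_l\le\bar u_l\le y/B_l.\tag{16}$$
With (14), this proves (a).

For (c), conditioning on the first occurrence of $l$ gives $\mathbb E_lJ\le1+(N-1)x/(1+x)$. By Jensen's inequality,
$$B_l\ge H_l:=\frac{N-1}{1+Nx}.$$
Shifting the index of the binomial coefficient gives
$$\mathbb E_l\frac{N-J}{J+1}\le\frac1x,\qquad \mathbb E_l\frac{(N-J)(N-J-1)}{(J+1)(J+2)}\le\frac1{x^2}.$$
Since $r^2=(N-J)(N-J-1)/J^2+r(1+r)/N$, we obtain $B_l\le2/x$ and $A_l\le6/x^2+(A_l+B_l)/N$. For $x\le N$, this yields $\sqrt{A_l}\le4/x$. Also $\sqrt{A_l}\le N-1$, so
$$\frac{\sqrt{A_l}}{H_l}=\frac{\sqrt{A_l}}{N-1}+\frac{N}{N-1}\,x\sqrt{A_l}\le9.$$
By (16), $y/(81H_l)\le\bar u_l\le y/H_l$. The same bounds hold for $l'$, which proves (c). ∎

### D.2 Proof of Theorem 4

**(a)** At $t=0$ we have $\dot z=0$. With $\xi_n=e_n-\mathbf 1/M$,
$$\dot Y=\eta_Y\sum_n\pi_n\mathbb E[f|n]\,\xi_n^\top,\qquad \ddot z_l=\eta_Z\pi_n\mathbb E\big[f_l\langle\dot Y_l-f_l\dot Y^\top f,\ \xi_n\rangle\,\big|\,n\big].$$
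As $T\to\infty$, the initial feature in class $n$ converges in probability to $\bar f_n=\mathbb P(\cdot|n)/\|\mathbb P(\cdot|n)\|_2$. Since $\langle\xi_n,\xi_{n'}\rangle=-1/M$ for $n'\ne n$,
$$\ddot z_l(0)\to\frac{\eta_Y\eta_Z\pi_n}M\,\bar f_{nl}^{\,2}\sum_{n'\ne n}\pi_{n'}\langle\bar f_n,\bar f_{n'}\rangle .$$
This is also the value at $T=\infty$, and within a class it is a fixed positive multiple of $p_l^2$. So for large $T$, the gap $z_l-z_{l'}$ increases strictly for small $t$.

**(b)** Work in class $n$. By symmetry, margins do not depend on the rival, and $m_c=0$. For $i\in\mathcal D_n$, put $a_i=m_i/f_i$. There are positive functions $\chi_1(t),\chi_2(t)$ with
$$\dot m_i=\chi_1f_i,\qquad \dot z_i=\chi_2f_i^2(a_i-v),\qquad v=\sum_{i\in\mathcal D_n}f_i^2a_i.$$

We claim that $a_i<a_{l'}$ for all $t>0$ whenever $p_i>p_{l'}$. For small $t$, the ratio $f_i/f_{l'}$ increases strictly by the proof of (a), and $m_i/m_{l'}$ is a weighted average of its past values. Hence
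$$p_i/p_{l'}<m_i/m_{l'}<f_i/f_{l'},$$
so the claim holds initially. As long as it holds, $m_i/m_{l'}$ increases.

Suppose the claim first fails for token $i$. Tokens with probability $p_{l'}$ follow the same trajectory as $l'$, so at that time $a_i=a_{l'}=\max_{\mathcal D_n}a$. The common tokens have positive weight, so $v<a_{l'}$. Also $f_i/f_{l'}=m_i/m_{l'}>1$. Therefore
$$\frac d{dt}\ln\frac{a_{l'}}{a_i}=\chi_2\,(f_i^2-f_{l'}^2)(a_{l'}-v)>0.$$
This is impossible when a positive function first reaches zero, so the claim holds for all $t>0$. Consequently
$$e^{z_l-z_{l'}}>\frac{p_{l'}}{p_l}\cdot\frac{m_l}{m_{l'}},$$
and the right side exceeds $1$ and increases with $t$. ∎
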